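# The worst-case price of sample splitting for subgroup tests in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample splitting learns treatment effects from some assignments and runs subgroup randomization tests on the rest. Zhang and Gao (2025) developed it for individually randomized trials and proposed cluster-randomized trials as an extension. We study how much any such extension can lose when a cluster contains members of several subgroups.

Suppose that clusters are i.i.d. and assigned by fair coins, that all variables take finitely many values, and that the outcomes outside the tested subgroup occupy $b$ bits per cluster. Fix a level and a target power. If some finite-sample valid test succeeds with $m$ clusters, then a test based on a random split succeeds with $O(m^2b)$ clusters. For large $m$ and $b\ge5\log_2m$, we construct models in which every split test, however adaptive, needs order $m^2b$ clusters. Order $m^{6/5}$ can be needed even when $b=1$, whereas $O(m)$ units always suffice under individual randomization. The lower bounds also hold for every test whose null rejection probability is constant. The valid test that outperforms them is built from a Bell inequality.

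## 1 Introduction

### 1.1 Subgroup analysis in cluster-randomized trials

Many interventions are assigned to households, clinics or schools. Such trials often have few clusters, which makes randomization tests attractive, since their validity does not rest on a large-sample approximation (Gail et al., 1996). The subgroups of interest are usually defined by individual traits such as age. One assignment therefore acts on several subgroups at once.

For individually randomized trials, Zhang and Gao (2025) showed how subgroup tests can share an estimate of the conditional average treatment effect (CATE). Their procedure, AdaSplit, reads all covariates and outcomes and reveals assignments one at a time. It reserves for testing the units whose assignments are easiest to predict. Their Theorem 2 shows that the resulting $p$-values are valid, and their Section 5 suggests carrying the method over to cluster randomization.

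Shared assignments create a difficulty. The null hypothesis for one subgroup says nothing about the other members of a cluster. Their outcomes may be informative about the CATE, but they may also reveal the assignment being tested. Splitting handles this by using those outcomes only in clusters that are given up for estimation.

In this article, we ask how many extra clusters this costs and whether an adaptive split can avoid the cost.

### 1.2 Our contributions

We compare split tests with all finite-sample valid tests. Consider models in which some valid test reaches a prescribed power with $m$ clusters, and the outcomes outside the tested subgroup take at most $2^b$ values per cluster. For binary outcomes, $b$ is the number of cluster members outside the subgroup. Let $N(m,b)$ be the number of clusters that the best split test needs in the worst such model.

Under the assumptions of Section 1.4, we prove the following for large $m$.

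| Design | Clusters needed by the best split test, in the worst case |
|---|---|
| Each cluster lies within one subgroup | $O(m)$ |
| Subgroups share clusters, any $b\ge1$ | between $c\,m^{6/5}$ and $C\,m^2b$ |
| Subgroups share clusters, $b\ge5\log_2m$ | $\Theta(m^2b)$ |

The first row is an elementary benchmark that includes the design of Zhang and Gao. The last row is our main result, and it has three consequences.

1. **Adaptivity does not improve the worst-case order.** A random split attains the upper bound. The lower bound allows any selection rule that keeps the held-out assignments randomized, and any test statistic.
2. **The price grows without bound in the cluster size.** In one family of models, eight clusters give power one at level $0.05$. Every split test on at most $b/2-8$ clusters has average power below $0.06$.
3. **Other forms of conditioning do not help.** The lower bounds hold for every test whose rejection probability equals $\alpha$ throughout the null.

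### 1.3 Related work

Our results draw on three areas: sample splitting, conditional randomization tests, and Bell inequalities.

Cox (1975) studied the power lost by splitting. Fithian, Sun and Taylor (2014) showed that split tests are typically dominated by other conditional tests. Duan, Ramdas and Wasserman (2022) reveal assignments sequentially and bet on them. More recently, Gui et al. (2026) choose the size of a pilot sample by optimal stopping and compare with the best fixed split. Zheng and Zhang (2026) avoid splitting in panel experiments by estimating the CATE up to sign from data that stay fixed under re-randomization. Our benchmark is the class of all valid tests, including those that use outcomes the null cannot impute. We know of no earlier bounds on the sample size of split tests against this benchmark when subgroups share assignments.

Partially sharp nulls are usually tested by conditioning on an event that makes the statistic imputable (Athey, Eckles and Imbens, 2018; Basse, Feller and Toulis, 2019; Zhang and Zhao, 2023). With ties broken at random, such tests have constant null rejection probability, so our lower bounds apply to them.

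The inequality we use is that of Clauser, Horne, Shimony and Holt (1969), and our two-cluster example is the box of Popescu and Rohrlich (1994). Gill (2014) and Robins, VanderWeele and Gill (2015) explain the connection between Bell inequalities and potential outcomes. We also borrow several tools.

- The linear algebra in Proposition 2 is the representation of no-signalling laws as signed mixtures of local ones (Abramsky and Brandenburger, 2011; Al-Safi and Short, 2013).
- Theorem 4 adds a minimax step to the entropy argument of Raghavendra and Tan (2012) and Brandão and Harrow (2017).
- Birthday effects are a classical source of quadratic factors in de Finetti theorems (Diaconis and Freedman, 1980).
- Our bilinear construction is modelled on the key distribution scheme of Blom (1985).
- The gap between checking labels and predicting them resembles one found by Brukhim et al. (2022) in multiclass learning.

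What we add is the comparison of the two classes of tests and the models that make it sharp. These models must have i.i.d. clusters and must violate a Bell inequality even after all covariates are fixed.

### 1.4 Notation & assumptions

Fix one *target* subgroup. Cluster $i\in[n]=\{1,\dots,n\}$ has covariates $X_i$ and assignment $Z_i\in\{0,1\}$. Under assignment $z$, its members in the target subgroup have outcomes $Y_i(z)$. Its other members have *auxiliary* outcomes $U_i(z)$.

**Assumption 1.** The assignments are i.i.d. $\mathrm{Bern}(1/2)$, independent of all covariates and potential outcomes.

**Assumption 2.** We observe $O_i=(X_i,Y_i,Z_i,U_i)$, where $Y_i=Y_i(Z_i)$ and $U_i=U_i(Z_i)$.

**Assumption 3.** All variables take values in finite sets. The auxiliary outcomes lie in a set $\mathcal U$ with $|\mathcal U|\le2^b$, for an integer $b\ge1$.

These assumptions hold throughout. No bound depends on the number of values of $X_i$ or $Y_i$.

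A *model* $\mathcal P$ is a set of laws for $(X_i,Y_i(0),Y_i(1),U_i(0),U_i(1))$. Power at $P\in\mathcal P$ is computed with clusters drawn i.i.d. from $P$. Validity never relies on the model.

We fix $\alpha,\beta\in(0,1/2)$ and put $\delta=1-\alpha-\beta$. Unless stated otherwise, $c$, $C$ and $m_0$ are positive constants depending only on $\alpha$ and $\beta$, and they may change between statements. We write $Z_{\mathcal I}=(Z_i)_{i\in\mathcal I}$ and $Z_{-i}=Z_{[n]\setminus\{i\}}$. Arithmetic on bits is in the field $\mathbb F_2$, and $\log$ is the natural logarithm.

## 2 Randomization tests with shared assignments

This section defines the two classes of tests and the quantity that compares them.

### 2.1 Valid tests

The subgroup null hypothesis is
$$H_0:\quad Y_i(1)=Y_i(0)\quad\text{for all }i\in[n].$$
A *null table* is a list of values $(x_i,y_i,u_i(0),u_i(1))_{i\in[n]}$. It generates data through the random assignments alone.

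A test $\varphi$ maps the data to a rejection probability. It is *valid* if
$$2^{-n}\sum_{z\in\{0,1\}^n}\varphi\Big(\big(x_i,y_i,z_i,u_i(z_i)\big)_{i\in[n]}\Big)\le\alpha\quad\text{for every null table.}\tag{1}$$
This is the usual finite-population guarantee. The test is *exact* if equality holds in (1) for every null table.

### 2.2 Split tests

We define split tests by the property that makes them valid.

**Definition 1.** A *split test* first computes a record $F$ from the data and independent external randomness. The record determines a nuisance fold $\mathcal I$ and an inference fold $\mathcal J=[n]\setminus\mathcal I$. Under every null table, the assignments $Z_{\mathcal J}$ must be independent fair coins given $F$. The test rejects with probability $\psi(F,Z_{\mathcal J})\in[0,1]$, where
$$\bar\psi(F):=2^{-|\mathcal J|}\sum_{z\in\{0,1\}^{\mathcal J}}\psi(F,z)\le\alpha.\tag{2}$$

Rejecting when a randomization $p$-value on $\mathcal J$ is at most $\alpha$ satisfies (2), whatever the statistic.

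For example, an analyst may read $X_{[n]}$ and $Y_{[n]}$, reveal the pairs $(Z_i,U_i)$ in a data-driven order, and stop at any time. Let $F$ contain everything seen. Under a null table, and given the external randomness, the event $\{\mathcal I=I\}$ depends only on $Z_I$. The other assignments therefore remain fair coins. This is the invariance argument of Zhang and Gao, and it gives a valid version of AdaSplit for clusters.

**Loss of validity.** The analyst cannot freely read all outcomes, as AdaSplit does under individual randomization. Suppose that cluster $i$ is kept for inference when $U_i\in\mathcal A$, for a nonempty proper subset $\mathcal A\subset\mathcal U$. Let the statistic be $\sum_{j\in\mathcal J}(2Z_j-1)Y_j$.

Take a null table with $y_i=\pm1$ in which $u_i(z)\in\mathcal A$ exactly when $(2z-1)y_i=1$. The $p$-value is then $2^{-|\mathcal J|}$ with $|\mathcal J|\sim\mathrm{Bin}(n,1/2)$. The type I error tends to one.

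**The price of splitting.** Let $n_{\rm valid}(\mathcal P)$ be the least $n$ at which some valid test has power at least $1-\beta$ for every $P\in\mathcal P$. Define $n_{\rm split}(\mathcal P)$ in the same way for split tests. Both tests may be tailored to $\mathcal P$. We study
$$N(m,b)=\sup\big\{n_{\rm split}(\mathcal P):\ n_{\rm valid}(\mathcal P)\le m,\ |\mathcal U|\le2^b\big\}.$$

**Proposition 1.** *Suppose each cluster lies wholly inside or wholly outside the target subgroup, as recorded in $X_i$. Then $n_{\rm split}(\mathcal P)\le C\,n_{\rm valid}(\mathcal P)$, whatever the value of $b$.*

Individual randomization is the case of clusters of size one. There, splitting costs at most a constant factor, provided the statistic can be chosen freely.

## 3 The price of sample splitting

We start with an example that has two clusters and binary outcomes. Let $S_1,S_2,U_1$ be independent fair bits, and put $U_2=U_1+S_1S_2$. Treatment leaves the auxiliary outcomes unchanged and flips the target outcome: $Y_i(z)=z+S_i$. Thus $S_i$ gives the direction of the effect.

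An analyst who unblinds cluster 1 learns $S_1$ and $U_1$. These are independent of $S_2$, so $Z_2$ remains a fair coin, as it would under the null. The same holds with the clusters exchanged. Yet the data always satisfy
$$U_1+U_2=(Y_1+Z_1)(Y_2+Z_2).$$
Under any null table, this equation fails for at least one of the four assignments. Summed over the four assignments, its left side gives $0$ and its right side gives $1$. Observing the equation is therefore evidence against $H_0$, and splitting discards it.

In an i.i.d. sample, clusters of the same kind eventually recur, and the directions of their effects can be learned. The rest of this section determines how long that learning can be postponed.

### 3.1 Certainty scores and the power of split tests

Zhang and Gao score a unit by how well its assignment can be predicted. For a law $Q$ of $O_{[n]}$, define the analogous score
$$C_i=\big|2\,Q(Z_i=1\mid X_{[n]},Y_{[n]},Z_{-i},U_{-i})-1\big|.$$
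This prediction uses everything except the cluster's own assignment and auxiliary outcomes. In our applications, $Q$ averages over the unknown $P\in\mathcal P$. Borrowing a term from physics, we call $Q$ *no-signalling* if all the $C_i$ vanish almost surely.

**Proposition 2.** *For any level $\alpha\in(0,1)$, the following are equivalent.*

1. *$Q$ is no-signalling.*
2. *Every real function of the data with mean $\alpha$ under all null tables has mean $\alpha$ under $Q$.*
3. *Every split test has power at most $\alpha$ under $Q$.*

In particular, if $Q(\cdot\mid\mathcal E)$ is no-signalling for an event $\mathcal E$, then every split test and every exact test satisfies
$$\text{power under }Q\ \le\ \alpha+Q(\mathcal E^c).\tag{3}$$

Bound (3) also covers cross-fitting and repeated splitting, when the $p$-values are merged by a rule that is valid under arbitrary dependence (Vovk and Wang, 2020). By Proposition 2, each split $p$-value is valid under $Q(\cdot\mid\mathcal E)$, so the merged $p$-value is too. All our lower bounds follow from (3), and hence apply to these procedures and to exact tests.

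### 3.2 The Bell test: validity without splitting

Suppose $Y_i$ is binary, replacing it by a binary summary if necessary. Put $S_i=Y_i+Z_i$.

Using only the covariates, choose disjoint groups of clusters $\mathcal G_1,\dots,\mathcal G_L$. For distinct $i,j$ in the same group, also choose a function $f_{ij}:\{0,1\}\times\mathcal U\to\mathbb F_2$. The pair $\{i,j\}$ *passes* if
$$f_{ij}(Z_i,U_i)+f_{ji}(Z_j,U_j)=S_iS_j.\tag{4}$$
Define
$$p_{\rm Bell}=\begin{cases}\displaystyle\prod_{l=1}^L\frac{|\mathcal G_l|+1}{2^{|\mathcal G_l|}},&\text{if every pair within every group passes},\\[3mm]1,&\text{otherwise.}\end{cases}$$

**Proposition 3.** *Rejecting when $p_{\rm Bell}\le\alpha$ is a valid test.*

Each passing group of size two contributes a factor $3/4$. The test therefore rejects if it uses
$$r=\left\lceil\frac{\log(1/\alpha)}{\log(4/3)}\right\rceil\tag{5}$$
disjoint pairs and all of them pass.

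### 3.3 Lower bounds for split tests

We first build a model in which any two clusters from the same stratum behave as in the opening example.

Fix integers $D,d\ge1$. The covariates are $X_i=(G_i,V_i)$. The stratum $G_i$ is uniform on $[D]$, and $V_i$ is independent of it and uniform on $\mathbb F_2^d\setminus\{0\}$. Stratum $g$ has an unknown vector $a_g\in\mathbb F_2^d$ and an unknown matrix $M_g\in\mathbb F_2^{d\times d}$. For a cluster in stratum $g$, set
$$Y_i(z)=z+a_g^\top V_i,\qquad U_i(z)=(A_i,B_i)=\big(M_g^\top V_i,\ (M_g+a_ga_g^\top)V_i\big).\tag{6}$$
Let $\mathcal P_{D,d}$ contain these laws for all $\theta=(a_g,M_g)_{g\in[D]}$. The target CATE is $\pm1$ everywhere, and the auxiliary outcomes occupy $2d$ bits.

**Theorem 1.** *The model $\mathcal P_{D,d}$ has the following properties.*

*(a) For every $\theta$, any two clusters $i<j$ in the same stratum satisfy*
$$A_i^\top V_j+V_i^\top B_j=S_iS_j.\tag{7}$$

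*(b) Every split test and every exact test on $n$ clusters has power, averaged uniformly over $\theta$, at most*
$$\alpha+D\,2^{-d}\big(e^{n/D}-1\big)^2.$$
*If $D=1$, this average is also at most $\alpha+2^{n-d}$.*

Equation (7) has the form (4). When $D=1$, all clusters can be placed in one group, and $p_{\rm Bell}=(n+1)2^{-n}$ for every $\theta$.

For instance, take $D=1$ and $d=50$, so each cluster has 101 members with binary outcomes. Eight clusters give $p_{\rm Bell}=9/256<0.05$, and forty give $p_{\rm Bell}<4\times10^{-11}$. With those forty clusters, every split test at level $0.05$ has average power below $0.051$.

The quadratic factor comes from using many strata. The Bell test needs only a few pairs that share a stratum, and these appear after about $\sqrt D$ clusters. A split test needs a linear dependence among the $V_i$ in some stratum. When $d$ is a sufficiently large multiple of $\log D$, this takes about $Dd$ clusters.

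**Theorem 2.** *For $m\ge m_0$ and $b\ge2$,*
$$N(m,b)\ge c\,m^2\log\big(1+2^{b/4}/m\big).$$
*In particular, $N(m,b)\ge c\,m^2b$ when also $b\ge5\log_2m$.*

The outcomes in (6) are deterministic and the effects are as large as possible. Neither feature is needed.

**Proposition 4.** *Fix $\gamma\in(0,1)$, and let the constants also depend on $\gamma$. For $m\ge m_0$ and $b\ge C\log m$, there is a model with $n_{\rm valid}\le m$ and $n_{\rm split}\ge c\,m^2b$ in which:*

- *each cluster has at most $C$ target members and $b$ other members;*
- *the members' outcomes are binary and independent given $(X_i,Z_i)$;*
- *each outcome has conditional success probability $(1\pm\gamma)/2$ and CATE $\pm\gamma$.*

A polynomial gap already occurs in clusters of size two.

**Theorem 3.** *For $m\ge m_0$, we have $N(m,1)\ge c\,m^{6/5}$. The bound holds in a model with one binary target outcome and one binary auxiliary outcome per cluster.*

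In this model, treatment affects the target outcome only in a rare type of cluster. The direction of that effect depends on whether treatment changes the auxiliary outcome in the common clusters of the same stratum.

### 3.4 A matching upper bound by imputing outcomes

Any valid test can be converted into a split test. Fit a predictive model for the auxiliary outcomes on the nuisance fold. Use it to impute both auxiliary potential outcomes of every inference cluster, and run the given test on the imputed data. Each imputed table is a null table, so validity does not depend on the quality of the fit.

**Theorem 4.** *Let $\varphi$ be a valid test on $m$ clusters, let $\mathcal P$ be a model, and let $t\ge1$. There is a split test $\psi$ on $t+m$ clusters, with fixed nuisance fold $[t]$, such that*
$$\mathbb E_P\psi\ \ge\ \mathbb E_P\varphi-m\sqrt{\frac b{2t}}\qquad\text{for all }P\in\mathcal P.$$

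Since the clusters are i.i.d., a fixed fold has the same power as a uniformly random fold of the same size.

**Corollary 1.** *For all $m,b\ge1$, we have $N(m,b)\le C\,m^2b$, and a random split attains this bound. For $m\ge m_0$ and $b\ge5\log_2m$,*
$$c\,m^2b\ \le\ N(m,b)\ \le\ C\,m^2b.$$

## 4 Discussion

When subgroups have separate assignments, splitting costs at most a constant factor in sample size. When they share assignments, the evidence against a null can lie in a relation among clusters that helps to predict none of their assignments. No valid choice of folds recovers it. We close with the scope of this conclusion and the questions it leaves open.

**Structured models.** Our examples are algebraic and are designed to be hard. They rule out a general guarantee better than $m^2b$ for any extension of AdaSplit that satisfies Definition 1. They do not show that splitting performs poorly under, say, a low-dimensional linear CATE. It would be useful to know which restrictions on the model restore a linear price.

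**Small clusters.** Our bounds do not match when $b$ is small compared with $\log m$. For fixed $b$, they place the exponent of $m$ between $6/5$ and $2$. We have not determined its value.

**Several endpoints.** Nothing in the proofs requires $Y_i$ and $U_i$ to belong to different people. The results also apply to an individually randomized trial in which the null concerns one endpoint and the test borrows information from others.

## Appendix A: Technical proofs

### A.1 Proof of Proposition 1

The following lemma is used here and in Section A.9.

**Lemma 1.** *Let $F$ be a record for $n_0$ clusters as in Definition 1. Let $T(F,Z_{\mathcal J})\in[0,1]$, and define $\bar T(F)$ by the average in (2). Suppose $\mathbb E_P[T-\bar T]\ge\kappa>0$ for all $P\in\mathcal P$. Then*
$$n_{\rm split}(\mathcal P)\le Kn_0,\qquad K=\big\lceil8\kappa^{-2}\log(1/\min\{\alpha,\beta\})\big\rceil.$$

*Proof.* Compute $T-\bar T$ on each of $K$ disjoint batches, and reject if the average is at least $\kappa/2$. The batches are independent under a null table, so their combined record satisfies Definition 1.

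Fix the records and draw the inference assignments as fair coins. The $K$ terms are then independent and centered, and each lies in an interval of length one. Hoeffding's inequality bounds the average in (2) by $e^{-K\kappa^2/2}\le\alpha$.

Under $P$, the terms are i.i.d. in $[-1,1]$ with mean at least $\kappa$. The same inequality bounds the type II error by $e^{-K\kappa^2/8}\le\beta$. ∎

*Proof of Proposition 1.* Let $\varphi$ be a valid test with power at least $1-\beta$ on $n=n_{\rm valid}(\mathcal P)$ clusters. Let $\mathcal J$ be the set of target clusters, and take $F=(X_{[n]},Y_{[n]},Z_{\mathcal I},U_{\mathcal I})$. The variables $U_{\mathcal J}$ and $Y_{\mathcal I}$ are constant placeholders, since they refer to no members. Hence $T=\varphi$ is a function of $(F,Z_{\mathcal J})$.

Under $P$, condition on the covariates, all potential outcomes and $Z_{\mathcal J}$. This fixes $Y_{[n]}$ and leaves $Z_{\mathcal I}$ uniform. The conditional mean of $\bar T$ is therefore the left side of (1) for the null table $(X_i,Y_i,U_i(0),U_i(1))_{i\in[n]}$. Thus $\mathbb E_P\bar T\le\alpha$, and Lemma 1 applies with $\kappa=\delta$. ∎

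### A.2 Proof of Proposition 2

**(1) implies (2).** Let $E$ be the space of real functions on $\{0,1\}\times\mathcal U$. Let $E_0$ be the kernel of the functional
$$\ell(f)=\sum_uf(1,u)-\sum_uf(0,u).$$

For $v,v'\in\mathcal U$, let $e_{v,v'}\in E_0$ be the indicator of $\{(0,v),(1,v')\}$. These functions span $E_0$. Indeed, fix $o\in\mathcal U$ and $f\in E_0$, and let $s$ be the common value of the two sums in $\ell(f)$. Evaluating at $z=0$ and $z=1$ verifies that
$$f=\sum_vf(0,v)\,e_{v,o}+\sum_vf(1,v)\,e_{o,v}-s\,e_{o,o}.$$

Fix values $(x,y)$ of $(X_{[n]},Y_{[n]})$, and view $(z,u)\mapsto Q(x,y,z,u)$ as an element of $E^{\otimes n}$. The condition $C_i=0$ says that applying $\ell$ to its $i$th factor gives zero.

Extend a basis of $E_0$ by one vector on which $\ell=1$, and expand in the product basis. Every coefficient that has the extra vector in position $i$ must vanish. Since this holds for all $i$, the function lies in $E_0^{\otimes n}$.

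The function is therefore a linear combination of products $\bigotimes_ie_{u_i(0),u_i(1)}$. Each product is $2^n$ times the mass function of $(Z_{[n]},U_{[n]})$ under a null table. Summing over $(x,y)$ expresses $Q$ as a real linear combination of the laws generated by null tables. Comparing total masses shows that the coefficients sum to one. Statement (2) follows.

**(2) implies (3).** Given a split test, average
$$\psi(F,Z_{\mathcal J})-\bar\psi(F)+\alpha$$
over the external randomness. By Definition 1, the resulting function of the data has mean $\alpha$ under every null table. It therefore has mean $\alpha$ under $Q$. Since $\bar\psi\le\alpha$, it is at least the test's rejection probability at every data point.

**(3) implies (1).** Take $\mathcal J=\{i\}$ and $F=(X_{[n]},Y_{[n]},Z_{-i},U_{-i})$. With $\alpha'=\min\{\alpha,1-\alpha\}$, put
$$\psi=\alpha+\alpha'(2Z_i-1)\big(2Q(Z_i=1\mid F)-1\big),$$
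and put $\psi=\alpha$ on records of $Q$-probability zero. This is a split test with $\bar\psi=\alpha$. Its power is $\alpha+\alpha'\,\mathbb E_QC_i^2$, so statement (3) forces $C_i=0$ almost surely. ∎

### A.3 Proof of Proposition 3

Fix a null table. This fixes the groups, the functions $f_{ij}$ and the number
$$p_*=\prod_l(|\mathcal G_l|+1)2^{-|\mathcal G_l|}.$$
For a given pair, equation (4) reads
$$f_{ij}(z_i,u_i(z_i))+f_{ji}(z_j,u_j(z_j))=(y_i+z_i)(y_j+z_j).$$
Sum both sides over the four values of $(z_i,z_j)$. Each term on the left appears twice, so the left side sums to $0$. The right side sums to $1$. Hence at least one value of $(z_i,z_j)$ fails.

Within a group of size $k$, consider the assignments under which all pairs pass. They form a subset of $\{0,1\}^k$ that misses a pattern on every pair of coordinates. By the Sauer–Shelah lemma (Sauer, 1972), such a set has at most $k+1$ elements.

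Disjoint groups have independent assignments, so all pairs pass with probability at most $p_*$. The test rejects only if this event occurs and $p_*\le\alpha$. ∎

### A.4 Proof of Theorem 1

**Part (a).** In stratum $g$ we have $S_i=a_g^\top V_i$. Therefore
$$A_i^\top V_j+V_i^\top B_j=V_i^\top M_gV_j+V_i^\top(M_g+a_ga_g^\top)V_j=S_iS_j.$$

**Part (b).** Draw $\theta$ uniformly, and let $Q$ be the resulting law of the data. Let $\mathcal E$ be the event that the vectors $V_i$ within each stratum are linearly independent. By (3), it suffices to show that $Q(\cdot\mid\mathcal E)$ is no-signalling whenever it is defined, and to bound $Q(\mathcal E^c)$.

*Step 1: the certainty scores vanish on $\mathcal E$.* Condition on covariates in $\mathcal E$. Then $(\theta,Z_{[n]})$ is still uniform. Fix a cluster $i$, in stratum $g$. By linear independence, there is a vector $w$, depending only on the covariates, such that
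$$w^\top V_i=1,\qquad w^\top V_j=0\quad\text{for every other }j\text{ in stratum }g.$$

Consider the map
$$(a_g,\ M_g,\ Z_i)\ \longmapsto\ (a_g+w,\ M_g+wa_g^\top,\ Z_i+1),$$
with all other coordinates fixed. It is a bijection, so it preserves the uniform law.

The map leaves $Y_i=Z_i+a_g^\top V_i$ unchanged, because both terms flip. For another cluster $j$ in stratum $g$, it leaves $S_j=a_g^\top V_j$ and $Y_j$ unchanged. Moreover,
$$A_j\ \longmapsto\ M_g^\top V_j+a_gw^\top V_j=A_j,$$
$$B_j\ \longmapsto\ M_gV_j+S_jw+S_j(a_g+w)=B_j.$$
Clusters in other strata are unaffected.

Thus the map flips $Z_i$ while preserving $(Y_{[n]},Z_{-i},U_{-i})$. Given these variables and the covariates, the two values of $Z_i$ are equally likely. Hence $C_i=0$.

*Step 2: the probability of a dependence.* The vectors are nonzero. So $\mathcal E$ fails only if some $k\ge2$ clusters share a stratum and their vectors sum to zero.

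A given set of $k$ clusters shares a stratum with probability $D^{1-k}$. Conditioning on all but one of their vectors shows that the sum vanishes with probability at most $1/(2^d-1)$. Consequently,
$$Q(\mathcal E^c)\le\frac1{2^d-1}\sum_{k\ge2}\binom nkD^{1-k}\le\frac{D\,(e^{n/D}-1-n/D)}{2^d-1}.\tag{8}$$

For $x\ge0$, we have $e^x-1-x\le(e^x-1)^2/2$. The two sides agree at zero, and the right side minus the left has derivative $(e^x-1)^2$. Together with $2(2^d-1)\ge2^d$, this gives the first bound.

If $D=1$ and $n\le d$, the first inequality in (8) gives
$$Q(\mathcal E^c)\le\frac{2^n-1}{2^d-1}\le2^{n-d}.$$
For $n>d$, the second bound is trivial. ∎

### A.5 Proof of Theorem 2

With $r$ as in (5), use the model $\mathcal P_{D,d}$ with
$$s=\lfloor m/r\rfloor,\qquad D=\left\lfloor\frac{s(s-1)}{2\log(2r/\beta)}\right\rfloor,\qquad d=\lfloor b/2\rfloor.$$
For $m\ge m_0$, we have $c\,m^2\le D\le m^2$.

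*A valid test.* Divide $rs$ of the $m$ clusters into $r$ blocks of size $s$. A block has no repeated stratum with probability
$$\prod_{j=0}^{s-1}(1-j/D)_+\le e^{-s(s-1)/(2D)}\le\frac{\beta}{2r}.$$
So with probability at least $1-\beta/2$, every block contains two clusters from the same stratum.

In that case, apply the Bell test with equation (7) to one such pair from each block. Otherwise, do not reject. The $r$ pairs are disjoint, and they pass by Theorem 1(a). Hence $n_{\rm valid}\le m$.

*Split tests.* Suppose a split test on $n$ clusters has power at least $1-\beta$ for every $\theta$. Theorem 1(b) gives $D2^{-d}(e^{n/D}-1)^2\ge\delta$, that is,
$$n\ge D\log\Big(1+\sqrt{\delta2^d/D}\Big).\tag{9}$$
Since $2^d\ge2^{b/2}/2$ and $D\le m^2$, the square root is at least $\sqrt{\delta/2}\cdot2^{b/4}/m$. By concavity, $\log(1+\kappa x)\ge\kappa\log(1+x)$ for $\kappa\in[0,1]$ and $x\ge0$. This proves the first claim.

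If $b\ge5\log_2m$, then $2^{b/4}/m\ge2^{b/20}$, which gives the second. ∎

### A.6 Proof of Proposition 4

Consider the channel that flips each bit independently with probability $(1-\gamma)/2$. It has positive capacity. By Shannon's coding theorem (Cover and Thomas, 2006, Chapter 7), there is therefore a constant $\rho>0$ with the following property. For all large $b$ and $d=\lfloor\rho b\rfloor$, there are an encoder $\mathrm{enc}:\mathbb F_2^{2d}\to\mathbb F_2^b$ and a decoder whose error probability is at most $\beta/(8r)$ for every message.

Also choose an odd constant $k$ such that the majority of $k$ noisy copies of a bit is wrong with probability at most $\beta/(8r)$.

Take $D$ as in Section A.5 and generate $(X_i,Y_i(\cdot),U_i)$ from $\mathcal P_{D,d}$. Define new target and auxiliary outcomes by
$$Y_i'(z)=Y_i(z)\mathbf1_k+\varepsilon_i,\qquad U_i'(z)=z\mathbf1_b+\mathrm{enc}(U_i)+\varepsilon_i'.$$
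Here $\mathbf1_k$ is the all-ones vector. The noise bits are i.i.d. $\mathrm{Bern}((1-\gamma)/2)$ and independent of everything else. This model has the three listed properties.

*A valid test.* Select $r$ pairs as in Section A.5. Estimate $Y_i$ by the majority of $Y_i'$, and estimate $U_i$ by decoding $U_i'+Z_i\mathbf1_b$. Equation (7) for these estimates has the form (4), so the test is valid.

The pairs exist with probability at least $1-\beta/2$. Given the covariates, all $4r$ decodings are correct with probability at least $1-\beta/2$. Hence $n_{\rm valid}\le m$.

*Split tests.* The variables $(Y'_{[n]},U'_{-i})$ are functions of $(Y_{[n]},Z_{-i},U_{-i})$ and independent noise. The certainty scores therefore still vanish on $\mathcal E$, and (9) still holds. It gives
$$n\ge\frac D2\log\frac{\delta2^d}{m^2}\ge c\,m^2b,$$
provided $b\ge C\log m$ with $C$ large enough. ∎

### A.7 Proof of Theorem 3

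Choose a constant $\lambda>r$ with $\lambda/(\lambda-r)^2<\beta$, and put
$$\eta=m^{-2/5},\qquad D=\lceil m^{8/5}/\lambda\rceil.$$

The covariates record a uniform stratum in $[D]$ and an independent type. The type is *rare* with probability $\eta$ and *common* otherwise. Stratum $g$ has two unknown bits, $a_g(0)$ and $a_g(1)$. In that stratum, set
$$\begin{aligned}
\text{common cluster:}&\quad Y_i(z)=0,&&U_i(z)=a_g(z),\\
\text{rare cluster:}&\quad Y_i(z)=z+a_g(0)+a_g(1),&&U_i(z)=a_g(0).
\end{aligned}$$

Let $\mathcal E$ be the event that every rare cluster shares its stratum with no other rare cluster and with at most one common cluster. For $n$ clusters, a union bound over pairs and triples gives
$$\mathbb P(\mathcal E^c)\le\frac{n^2\eta^2}{2D}+\frac{n^3\eta}{2D^2}\le\frac\lambda2\Big(\frac n{m^{6/5}}\Big)^2+\frac{\lambda^2}2\Big(\frac n{m^{6/5}}\Big)^3.\tag{10}$$

*A valid test.* Take $n=m$. If $i$ is rare and $j$ is common in the same stratum $g$, then
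$$U_i+U_j=a_g(0)+a_g(Z_j)=\big(a_g(0)+a_g(1)\big)Z_j=S_iS_j.$$
This is an equation of the form (4). Let $W$ count such ordered pairs $(i,j)$. As $m\to\infty$,
$$\mathbb EW=m(m-1)\eta(1-\eta)/D\to\lambda.$$

The indicators of disjoint pairs are independent. Two pairs that use one cluster in different roles cannot both occur. The remaining covariances come from pairs that share their rare cluster or their common cluster. Hence
$$\operatorname{Var}W\le\mathbb EW+m^3(\eta+\eta^2)/D^2=\lambda+o(1).$$

Chebyshev's inequality gives $\limsup_m\mathbb P(W<r)\le\lambda/(\lambda-r)^2<\beta$. Also $\mathbb P(\mathcal E^c)\to0$ by (10). So for $m\ge m_0$, the event $\mathcal E\cap\{W\ge r\}$ has probability at least $1-\beta$.

This event depends only on the covariates, and on it the $W$ pairs are disjoint. Applying the Bell test to $r$ of them shows that $n_{\rm valid}\le m$.

*Split tests.* Draw all the bits $a_g(z)$ uniformly, and condition on covariates in $\mathcal E$. For each cluster $i$, in stratum $g$, define a map on the parameters and assignments as follows.

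- If $i$ is common, flip $Z_i$.
- If $i$ is rare and alone in its stratum, flip $Z_i$ and $a_g(1)$.
- If $i$ is rare and shares its stratum with a common cluster $j$, flip $Z_i$ and $a_g(1+Z_j)$.

Each map is an involution, so it preserves the uniform law. Each also leaves $(Y_{[n]},Z_{-i},U_{-i})$ unchanged. In the last case, this is because $U_j=a_g(Z_j)$ is not the flipped bit, and the two flips cancel in $Y_i$.

Hence all certainty scores vanish on $\mathcal E$. For $n\le c\,m^{6/5}$ with $c$ small enough, the right side of (10) is less than $\delta$. By (3), every split test then has average power below $1-\beta$. ∎

### A.8 Proof of Theorem 4

Let $\mathcal J=\{t+1,\dots,t+m\}$, $R_j=(X_j,Y_j,Z_j)$ and $\epsilon=m\sqrt{b/(2t)}$. Let $\mathcal T$ be the set of $[0,1]$-valued functions of $(O_{[t]},R_{\mathcal J})$ whose average over $Z_{\mathcal J}$ is always at most $\alpha$. These are split tests with record $(O_{[t]},X_{\mathcal J},Y_{\mathcal J})$. They form a compact convex set in finite dimension.

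*Step 1: choosing a training size.* Fix a finitely supported prior on $\mathcal P$. Under the resulting mixture, $O_1,O_2,\dots$ is exchangeable. Define the conditional entropy
$$h(s)=H\big(U_{s+1}\mid R_{s+1},O_{[s]}\big),\qquad s\ge0.$$
It lies in $[0,b\log2]$. It is nonincreasing, by exchangeability and because conditioning reduces entropy. Telescoping gives
$$\sum_{s=0}^t\big[h(s)-h(s+m-1)\big]=\sum_{j=0}^{m-2}\big[h(j)-h(t+1+j)\big]\le(m-1)\,b\log2.$$
Hence some $s\le t$ satisfies
$$h(s)-h(s+m-1)\le mb/t.\tag{11}$$

*Step 2: imputation.* Let $q$ be the conditional law of $U_{s+1}$ given $(R_{s+1},O_{[s]})$, defined arbitrarily where the condition has probability zero. For $j\in\mathcal J$ and $z\in\{0,1\}$, draw independently
$$\hat U_j(z)\sim q\big(\cdot\mid(X_j,Y_j,z),\,O_{[s]}\big).$$
Let $\psi$ be the average over these draws of
$$\varphi\Big(\big(X_j,Y_j,Z_j,\hat U_j(Z_j)\big)_{j\in\mathcal J}\Big).$$
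The law of the draws depends only on the record. For every realization, $(X_j,Y_j,\hat U_j(0),\hat U_j(1))_{j\in\mathcal J}$ is a null table. By (1), $\psi\in\mathcal T$.

*Step 3: power under the prior.* Compare the law of $(O_{[s]},R_{\mathcal J},U_{\mathcal J})$ with the law obtained by replacing each $U_j$ with $\hat U_j(Z_j)$. The Kullback–Leibler divergence of the first from the second is
$$m\,h(s)-H\big(U_{\mathcal J}\mid R_{\mathcal J},O_{[s]}\big).$$
The chain rule, further conditioning and exchangeability give
$$H\big(U_{\mathcal J}\mid R_{\mathcal J},O_{[s]}\big)\ge\sum_{j\in\mathcal J}H\big(U_j\mid R_j,O_{[s]},O_{\mathcal J\setminus\{j\}}\big)=m\,h(s+m-1).$$

By (11), the divergence is at most $m^2b/t$. Pinsker's inequality bounds the total variation distance by $\epsilon$. Thus $\mathbb E[\psi-\varphi(O_{\mathcal J})]\ge-\epsilon$ under the mixture.

*Step 4: removing the prior.* Let $\mathcal Q$ be the closed convex hull of the laws of $O_{[t+m]}$ under $P\in\mathcal P$. The function
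$$g(\psi,Q)=\mathbb E_Q\big[\psi-\varphi(O_{\mathcal J})\big]$$
is continuous and affine in each argument.

Step 3 shows that $\max_{\psi\in\mathcal T}g(\psi,Q)\ge-\epsilon$ for every finite mixture $Q$. By continuity, this holds on all of $\mathcal Q$. Both $\mathcal T$ and $\mathcal Q$ are compact and convex, so von Neumann's minimax theorem gives
$$\max_{\psi\in\mathcal T}\min_{Q\in\mathcal Q}g(\psi,Q)=\min_{Q\in\mathcal Q}\max_{\psi\in\mathcal T}g(\psi,Q)\ge-\epsilon.$$
A maximizer on the left is the required test. ∎

### A.9 Proof of Corollary 1

Suppose $n_{\rm valid}(\mathcal P)\le m$. By ignoring surplus clusters, we obtain a valid test on exactly $m$ clusters with power at least $1-\beta$.

Apply Theorem 4 with $t=\lceil2m^2b/\delta^2\rceil$. The resulting test has $\bar\psi\le\alpha$ and $\mathbb E_P\psi\ge\alpha+\delta/2$ for all $P\in\mathcal P$.

Lemma 1 with $\kappa=\delta/2$ now gives
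$$n_{\rm split}(\mathcal P)\le K(t+m)\le C\,m^2b.$$
The folds in this construction are fixed in advance, so a random split attains the same bound. The lower bound is Theorem 2. ∎
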